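\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{titlesec}
\usepackage[hidelinks]{hyperref}
\titleformat{\section}{\bfseries\large}{\thesection.}{0.45em}{}
\titleformat{\subsection}{\bfseries\normalsize}{\thesubsection.}{0.45em}{}
\titlespacing*{\section}{0pt}{8pt}{3pt}
\titlespacing*{\subsection}{0pt}{6pt}{2pt}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal A}
\newcommand{\PP}{\mathcal P}
\newcommand{\TT}{\mathcal T}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\bfseries Static Outlet Feedback for a\\ Heterodirectional (1D, 2D) PDE Pair}
\author{Claude}
\date{Autonomous unpublished manuscript}

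\begin{document}
\maketitle

\begin{abstract}
A boundary-actuated transport PDE is coupled with a counterconvecting PDE on a rectangle, which transports, and possibly diffuses, across the flow. Krstic stabilized this pair for small time-scale ratios by feeding back the whole one-dimensional profile. We ask whether a boundary condition can do the job: the input is a fixed weighted average of the two-dimensional state over its outlet, where the actuator sits. For two one-dimensional PDEs, such feedback can fail once the coupling is strong. The second dimension can remove this limit. With transverse diffusion, coefficients constant along the flow, and a nonzero injection profile, every coupling can be stabilized if and only if the injection excites infinitely many transverse modes. Any decay rate is then attainable, and one gain stabilizes at all time-scale ratios. With variable coefficients, no diffusion or nonlocal term, and an injection that does not vanish on the inflow wall, every coupling can be stabilized if and only if the characteristic from the inflow corner reaches the outlet. The state can then be brought to zero in finite time. Neither design uses an observer or a separation of time scales.
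\end{abstract}

\section{Introduction}

\subsection{Open problem: from distributed sensing to a boundary condition}
The simplest controller for a hyperbolic system returns a multiple of the outgoing wave as the incoming wave. Its reach is limited. Bastin and Coron characterized when a basic quadratic Lyapunov function certifies such feedback for a $2\times2$ system \cite{BC2011}, and gave a system that no gain stabilizes once the product of length and coupling exceeds $\pi$ \cite[Section~5.6]{BC2016}. Huang, Wang, and Zhou \cite{HWZ} found the critical length for all constant cross-couplings in that configuration, and Gugat and Gerster \cite{GG} found similar limits for networks of strings. Backstepping has no such limit, but it needs the distributed state \cite{KS2008,AK} or a PDE observer \cite{VKC,HDVK,HBL}.

Krstic \cite{Krstic} recently introduced a pair in which the counterconvecting state is two-dimensional:
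\begin{align}
 u_t&=u_x+\int_0^Dc(x,z)v(x,z,t)\,dz, \label{eq:u}\\
 \delta v_t+\Lambda(x)v_x+\nu(x,z)v_z-\varepsilon v_{zz}
 &=d(x,z)v+b(x,z)u+\int_0^D\theta(x,z,\zeta)v(x,\zeta,t)\,d\zeta, \label{eq:v}
\end{align}
on $0<x<1$, $0<z<D$, with the input $u(1,t)=U(t)$. He eliminates $v$ at $\delta=0$, designs a backstepping law $U=\int_0^1k(1,\xi)u(\xi,t)\,d\xi$ for the resulting Volterra plant, and proves that this law stabilizes the pair for small $\delta$.

In that work the coordinate $z$ is the obstacle to control. It also carries information. The field $v$ sweeps past the whole profile $u$ and leaves at the actuated end as a function of $z$, whereas a one-dimensional field leaves as a single number. This suggests the question studied here: \emph{can the boundary condition}
\begin{equation}
 U(t)=\int_0^D\kappa(z)\,v(1,z,t)\,dz \label{eq:fb}
\end{equation}
\emph{stabilize the pair, however strong the coupling?} The law \eqref{eq:fb} has no memory and measures nothing inside the domain.

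\subsection{Solution idea}
We first read each cross-section on a clock that is delayed by the travel time of $v$. On that clock the Volterra plant of \cite{Krstic} is exact for every $\delta$, up to a change of the variable $x$, and \eqref{eq:fb} becomes a distributed feedback $\int_0^1g(\xi)u(\xi,t)\,d\xi$. The question is which gains $g$ the outlet can produce.

Under pure transport in a wide channel, the outlet can produce the backstepping gain exactly. Under diffusion, with coefficients independent of $x$, the available gains are series of exponentials $e^{-\lambda_j(1-\xi)}$ with $\lambda_j$ of order $j^2$. By M\"untz's theorem \cite{BE} these are not dense in $L^2(0,1)$, so a density argument is unavailable.

We use the high modes differently. A combination of $n$ of them acts like a differential operator of order $n$ at $x=1$. Exponential solutions of the plant are analytic in $x$, so such an operator can extrapolate them both into the domain and past the outlet. We imitate in this way the backstepping controller of a \emph{fictitious plant almost twice as long}. At bounded frequencies the imitation converges. At high frequencies it does not, but there the extrapolation to the fictitious end dominates all other terms, and this excludes unstable roots.

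The delayed clock is a classical device in heat-exchange problems \cite{Schumann}. The Volterra design is that of \cite{KS2008}, and the passage from a backstepping target to an integral delay equation follows \cite{ADM}.

\paragraph{Contributions.}
\begin{itemize}
\item For $\varepsilon>0$, coefficients independent of $x$, and $b\not\equiv0$, the law \eqref{eq:fb} can stabilize every coupling $c(z)$ exactly when $b$ excites infinitely many transverse modes. It then attains any decay rate. Finite-time convergence is impossible unless the Volterra kernel vanishes (Theorem~\ref{thm:diff}).
\item The negative half of that theorem extends the Bastin--Coron limit to any finite number of counterconvecting states with a common speed and zero inflow, even if all of them are fed back.
\item For $\varepsilon=0$, $\theta\equiv0$, and $b(x,0)\neq0$, with coefficients that may depend on $x$, every coupling $c(x,z)$ can be stabilized exactly when the corner characteristic reaches the outlet. Stabilization is then possible in finite time (Theorem~\ref{thm:trans}).
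\item The results hold for every $\delta>0$. For constant $\Lambda$, the gain does not depend on $\delta$.
\end{itemize}
To our knowledge, arbitrary decay rates at arbitrary coupling strength have not previously been obtained for a heterodirectional system by static collocated feedback.

\paragraph{Terminology.}
The \emph{outlet} is the side $x=1$ of the rectangle, and $\kappa$ is the \emph{outlet gain}. We call $b$ the \emph{injection} and $c$ the \emph{coupling}.

\paragraph{Notation.}
We write $H=L^2(0,D)$, $\langle\cdot,\cdot\rangle$ for its bilinear pairing, and $\|\cdot\|$ for all $L^2$ norms. We regard $v(x,t)=v(x,\cdot,t)$ as an element of $H$. A hat denotes a Laplace transform. The constant $K$ may change from line to line and never depends on the initial data.

\section{Problem Formulation}
Let $\delta>0$ and $\varepsilon\ge0$. As in \cite{Krstic}, the boundary conditions of \eqref{eq:v} are
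\begin{equation}
 v|_{x=0}=0,\qquad (\nu v-\varepsilon v_z)|_{z=0}=0,\qquad v_z|_{z=D}=0\ \text{ if }\varepsilon>0. \label{eq:bc}
\end{equation}
The initial data $(u_0,v_0)$ are square integrable, and $\kappa\in H$ is real.

\begin{assumption}\label{as}
All coefficients are real. On their closed domains, $\Lambda,\nu,b$ are $C^1$, the speeds $\Lambda,\nu$ are positive, and $c,d,\theta$ are continuous.
\end{assumption}

Define $B(x)=b(x,\cdot)/\Lambda(x)$, $C(x)=\langle c(x,\cdot),\cdot\rangle$, and
\[
 \cA(x)V=\frac1{\Lambda(x)}\Big[\varepsilon V''-\nu(x,\cdot)V'+d(x,\cdot)V+\int_0^D\theta(x,\cdot,\zeta)V(\zeta)\,d\zeta\Big],
\]
with the conditions in $z$ from \eqref{eq:bc}. The equation $V_x=\cA(x)V$ has a bounded, strongly continuous evolution family $\Phi(x,\xi)$, $0\le\xi\le x\le1$, on $H$ \cite[Lemma~6]{Krstic}. Put
\begin{equation}
 \tau(x)=\delta\int_0^x\frac{d\xi}{\Lambda(\xi)},\qquad T=1+\tau(1),\qquad X(x)=\frac{x+\tau(x)}T. \label{eq:clock}
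\end{equation}
A \emph{mild solution} satisfies \eqref{eq:fb} and the equations integrated along the axial characteristics:
\begin{align}
 v(x,t)&=v^{\rm in}(x,t)+\int_0^x\Phi(x,\xi)B(\xi)\,u\big(\xi,t-\tau(x)+\tau(\xi)\big)\,d\xi, \label{eq:mv}\\
 u(x,t)&=u^{\rm in}(x+t)+\int_x^{\min\{1,x+t\}}C(\xi)v(\xi,t+x-\xi)\,d\xi. \label{eq:mu}
\end{align}
Here $u$ is set to zero at negative times, and $u^{\rm in}(r)$ equals $u_0(r)$ for $r\le1$ and $U(r-1)$ for $r>1$. For $t<\tau(x)$ we set $v^{\rm in}(x,t)=\Phi(x,\xi_0)v_0(\xi_0)$, where $\tau(\xi_0)=\tau(x)-t$; otherwise $v^{\rm in}=0$. Lemma~\ref{lem:wp} in the appendix gives a unique mild solution.

The closed loop \emph{decays at rate} $\alpha$ if
\[
 \|u(t)\|+\|v(t)\|\le Ke^{-\alpha t}\big(\|u_0\|+\|v_0\|\big),\qquad t\ge0.
\]
A number $s$ is an \emph{eigenvalue} if the closed loop has a nonzero solution proportional to $e^{st}$.

\section{Exact Reduced Model}\label{sec:red}
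The quasi-steady operator and the reduced kernel of \cite{Krstic} are
\[
 (\PP u)(x)=\int_0^x\Phi(x,\xi)B(\xi)u(\xi)\,d\xi,\qquad f(x,\xi)=C(x)\Phi(x,\xi)B(\xi).
\]
To an outlet gain we associate the continuous function
\begin{equation}
 g(\xi)=\langle\kappa,\Phi(1,\xi)B(\xi)\rangle. \label{eq:g}
\end{equation}

Let $\tilde u(x,t)=u(x,Tt+\tau(x))$ for $t\ge0$. At these times $v^{\rm in}$ vanishes, so \eqref{eq:mv} reads
\begin{equation}
 v\big(x,Tt+\tau(x)\big)=\big(\PP\tilde u(\cdot,t)\big)(x). \label{eq:exact}
\end{equation}
On the delayed clock, then, $v$ equals its quasi-steady state. Moreover $u_t-u_x=X'\tilde u_t-\tilde u_x$. The map $X$ is a $C^2$ diffeomorphism of $[0,1]$, and we define $\bar u(X(x),t)=\tilde u(x,t)$. This change of variables sends characteristics to characteristics. Hence $\bar u$ is a mild solution of
\begin{equation}
 \bar u_t=\bar u_x+\int_0^x\bar f(x,\xi)\bar u(\xi,t)\,d\xi,\qquad
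 \bar u(1,t)=\int_0^1\bar g(\xi)\bar u(\xi,t)\,d\xi, \label{eq:red}
\end{equation}
where
\[
 \bar f\big(X(x),X(\xi)\big)=\frac{f(x,\xi)}{X'(x)X'(\xi)},\qquad \bar g\big(X(\xi)\big)=\frac{g(\xi)}{X'(\xi)}.
\]
If $\Lambda$ is constant, then $X(x)=x$, and $\delta$ disappears from \eqref{eq:red}.

Two estimates transfer decay from \eqref{eq:red} to the plant:
\begin{equation}
 \|\bar u(0)\|\le K\big(\|u_0\|+\|v_0\|\big),\qquad
 \|u(t)\|+\|v(t)\|\le K\sup_{r\ge t/T-1}\|\bar u(r)\|\quad(t\ge T). \label{eq:transfer}
\end{equation}
Both are proved in Lemma~\ref{lem:wp}.

\section{Main Results}
When the coefficients do not depend on $x$, we say that $b$ \emph{excites finitely many modes} if it lies in a finite-dimensional $\cA$-invariant subspace of the domain of $\cA$. Equivalently, $b$ is a finite sum of generalized eigenfunctions. Otherwise $b$ \emph{excites infinitely many modes}.

\begin{theorem}[Transport with diffusion]\label{thm:diff}
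Let Assumption~\ref{as} hold, let $\varepsilon>0$, and let all coefficients be independent of $x$.
\begin{enumerate}
\item[(i)] Suppose that $b$ excites infinitely many modes. For every $c$ and every $\alpha>0$ there is an outlet gain $\kappa$ such that, for every $\delta>0$, the closed loop decays at rate $\alpha/(1+\delta/\Lambda)$. The gain is the finite combination \eqref{eq:kappa} of eigenfunctions of $\cA^*$.
\item[(ii)] Suppose that $b$ excites finitely many modes, and let $c=Gc_0$ with $\langle c_0,b\rangle>0$. There is $G_0$ such that the closed loop has a positive eigenvalue for all $G\ge G_0$, all $\delta>0$, and all outlet gains.
\item[(iii)] Unless $f\equiv0$, no outlet gain brings all solutions to zero in finite time.
\end{enumerate}
\end{theorem}

The hypothesis of (i) is easy to meet, because finite sums of generalized eigenfunctions satisfy the boundary conditions in $z$. It holds whenever $\nu(0)b(0)\ne\varepsilon b'(0)$ or $b'(D)\ne0$, and in particular for every nonzero constant $b$.

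For the second theorem, let $x\mapsto Z(x;\xi,z)$ solve $dZ/dx=\nu(x,Z)/\Lambda(x)$ with $Z(\xi;\xi,z)=z$. The \emph{corner characteristic} is $Z(\cdot;0,0)$. It \emph{reaches the outlet} if it stays below $D$ for all $x<1$.

\begin{theorem}[Pure transport]\label{thm:trans}
Let Assumption~\ref{as} hold with $\varepsilon=0$, $\theta\equiv0$, and $b(x,0)\ne0$ for all $x\in[0,1]$. Let $\delta>0$.
\begin{enumerate}
\item[(i)] If the corner characteristic reaches the outlet, then for every $c$ there is a bounded outlet gain with which all solutions vanish for $t\ge1+2\tau(1)$. If $\Lambda$ is constant, this gain does not depend on $\delta$.
\item[(ii)] Otherwise there is a continuous $c(x,z)$ for which the plant has an exponentially growing solution with $U\equiv0$ and $v(1,\cdot,\cdot)\equiv0$. No outlet gain stabilizes this plant.
\end{enumerate}
\end{theorem}

The transport gain tolerates weak diffusion, also when the coefficients depend on $x$.

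\begin{corollary}\label{cor:weak}
Fix the coefficients, $\delta$, and the gain of Theorem~\ref{thm:trans}(i). For every $\alpha>0$ there is $\varepsilon_0>0$ such that the same gain gives decay at rate $\alpha$ for all $\varepsilon\in[0,\varepsilon_0]$.
\end{corollary}

The modal criterion also applies to ensembles of the kind introduced in \cite{AK}, in the case of a common speed and zero inflow.

\begin{corollary}\label{cor:ens}
Let $\nu\equiv0$ and $\varepsilon=0$, with no boundary conditions in $z$. Let the other coefficients be as in Assumption~\ref{as} and independent of $x$. Then Theorem~\ref{thm:diff}(i) holds with some $\kappa\in H$ in place of \eqref{eq:kappa}, and Theorem~\ref{thm:diff}(ii) holds as stated.
\end{corollary}

\begin{remark}
Theorem~\ref{thm:diff}(i) gives no bound on the number of modes in the gain or on the overshoot. The gain relies on cancellation between high modes, and its robustness margin may be very small.
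\end{remark}

\section{Proofs of Main Results}

\subsection{Transformation and characteristic function}
We recall the design of \cite{KS2008}, in the form given in \cite[Section~5.1, Lemmas~7 and~8]{Krstic}. For a continuous kernel $\bar f$, the problem
\begin{equation}
 k_x+k_\xi=J(x,\xi):=\int_\xi^xk(x,r)\bar f(r,\xi)\,dr-\bar f(x,\xi),\qquad k(x,0)=0, \label{eq:k}
\end{equation}
has a unique continuous solution, obtained by successive approximation. The operator $(\TT u)(x)=u(x)-\int_0^xk(x,\xi)u(\xi)\,d\xi$ has an inverse of the same form. Both kernels are bounded in terms of $\sup|\bar f|$. If $\bar u$ solves the PDE in \eqref{eq:red}, with any input, then $w=\TT\bar u$ solves $w_t=w_x$. For mild solutions this follows by approximating $\bar f$ and the data by smooth functions. By scaling, these facts hold on any bounded interval.

Let $\phi(\cdot,s)$ solve
\begin{equation}
 \phi_x+\int_0^x\bar f(x,\xi)\phi(\xi,s)\,d\xi=s\phi,\qquad\phi(0,s)=1. \label{eq:phi}
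\end{equation}
Applying $\TT$ to the solution $e^{st}\phi$ gives $(\TT\phi)(x)=e^{sx}$. Hence, for any $\bar g\in L^2(0,1)$, the characteristic function of \eqref{eq:red} is
\begin{equation}
 F(s):=\phi(1,s)-\int_0^1\bar g(\xi)\phi(\xi,s)\,d\xi=e^s-\int_0^1\gamma(\xi)e^{s\xi}\,d\xi, \label{eq:F}
\end{equation}
where $\gamma=(\TT^{-1})^*\big(\bar g-k(1,\cdot)\big)$.

\begin{lemma}[Zeros and decay]\label{lem:F}
Let $\alpha>0$.
\begin{enumerate}
\item[(a)] If $F$ has no zero in $\re s\ge-\alpha$, the closed loop decays at rate $\alpha/T$. This is the case if $\|\gamma\|<e^{-\alpha}$.
\item[(b)] If $F(s)=0$, then $s/T$ is an eigenvalue.
\item[(c)] $F$ has no zeros if and only if $\bar g=k(1,\cdot)$. In that case all solutions vanish for $t\ge1+2\tau(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $w(x,t)=y(x+t)$, and let $\gamma_1(r)=\gamma(1-r)$ on $(0,1)$, extended by zero. The boundary condition in \eqref{eq:red} says that $y=\gamma_1*y$ on $(1,\infty)$. Thus $y=\gamma_1*y+y_0$ on $(0,\infty)$, where $y_0$ is supported in $[0,1]$ and $\|y_0\|\le K\|\bar u(0)\|$.

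The Paley--Wiener theorem \cite[Chapter~2, Theorem~4.1]{GLS} states that an integrable convolution kernel has an integrable resolvent if its transform omits the value $1$ on $\re s\ge0$. Since $1-\hat\gamma_1(s)=e^{-s}F(s)$, it applies to $e^{\alpha r}\gamma_1(r)$. Therefore $\|e^{\alpha t}y\|_{L^2(0,\infty)}\le K\|\bar u(0)\|$, and so $\|\bar u(t)\|\le Ke^{-\alpha t}\|\bar u(0)\|$. Now use \eqref{eq:transfer}. The last assertion follows from $|\hat\gamma_1(s)|\le e^\alpha\|\gamma\|$ on $\re s\ge-\alpha$.

(b) With $\chi(x)=\phi(X(x),s)$, a solution of the closed loop is
\begin{equation}
 (u,v)(x,t)=e^{s(t-\tau(x))/T}\big(\chi(x),(\PP\chi)(x)\big). \label{eq:mode}
\end{equation}

(c) The function $e^{-s}F(s)$ is entire of exponential type and tends to $1$ as $s\to+\infty$. If it has no zeros, Hadamard's factorization shows that it is identically $1$, so $\gamma=0$. Conversely, $\gamma=0$ gives $F(s)=e^s$ and $\bar u(t)=0$ for $t\ge1$. By \eqref{eq:exact}, both $u(x,t)$ and $v(x,t)$ then vanish for $t\ge T+\tau(x)$.
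\end{proof}

\subsection{Contour representation and persistence of stability}
In this subsection and the next two, the hypotheses of Theorem~\ref{thm:diff} are in force. Then $\bar f(x,\xi)=f(x-\xi)$ and $\bar g(\xi)=h(1-\xi)$, where
\[
 f(r)=Ce^{r\cA}B,\qquad h(r)=\langle\kappa,e^{r\cA}B\rangle.
\]
These functions are defined for all $r\ge0$, so \eqref{eq:phi} defines $\phi(x,s)$ for all $x\ge0$. Put
\[
 S(p)=p+\hat f(p),\qquad m(p)=1-\hat h(p).
\]
The Laplace transform of $\phi$ in $x$ is $1/(S(p)-s)$, and $F(s)=(\phi-h*\phi)(1,s)$.

For $\eta\in(0,\pi/2)$, let
\[
 \Omega_r=\{p:\ |p|\ge r,\ |\arg p|\le\pi-\eta\},
\]
and let $\Gamma_r$ be its boundary, traversed from the lower half-plane to the upper one. By Lemma~\ref{lem:spec}, there is $r_0=r_0(\eta)\ge1$ such that
\[
 \|(p-\cA)^{-1}\|\le K/|p|,\qquad|\hat f(p)|\le\tfrac12,\qquad|\hat f'(p)|\le\tfrac12\qquad\text{on }\Omega_{r_0}.
\]
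Call a function $M$ \emph{admissible} if it is holomorphic near $\Omega_{r_0}$ and integrable on $\Gamma_{r_0}$. For such $M$ define
\begin{equation}
 F[M](s)=\frac1{2\pi i}\int_{\Gamma_r}\frac{M(p)}{S(p)-s}\,dp,\qquad r\ge\max\{r_0,|s|+2\}. \label{eq:FM}
\end{equation}
Since $|S(p)-s|\ge1$ on $\Omega_r$, the value does not depend on $r$.

We use the sectorial inversion formula \cite[Theorem~2.6.1]{ABHN}. A function $Q$ that is holomorphic and $O(1/|p|)$ on $\Omega_r$ is the Laplace transform of $\frac1{2\pi i}\int_{\Gamma_r}e^{xp}Q(p)\,dp$, which is analytic in $x>0$ and bounded by $Ke^{Kx}$. It gives
\begin{equation}
 \phi(x,\cdot)=F[e^{xp}]\quad(x>0),\qquad F=F[e^pm(p)]. \label{eq:inv}
\end{equation}

The next lemma requires convergence only on the contours. At high frequencies in the half-plane it asks only for a lower bound.

\begin{lemma}[Persistence of a zero-free half-plane]\label{lem:pers}
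Let $M_*$ and $M_n$ be admissible, and let $\beta=\alpha+1$. Assume that
\begin{enumerate}
\item[(a)] $F[M_*]$ has no zero in $\re s\ge-\alpha$;
\item[(b)] $M_n\to M_*$ in $L^1(\Gamma_r)$ for every $r\ge r_0$;
\item[(c)] there are $m_0,R>0$, independent of $n$, such that $|M_n(p)|\ge m_0$ for all $p\in\Omega_{r_0}$ with $\re p\ge-\beta$ and $|p|\ge R$.
\end{enumerate}
Then, for all large $n$, $F[M_n]$ has no zero in $\re s\ge-\alpha$.
\end{lemma}

\begin{proof}
Let $\re s\ge-\alpha$ and let $|s|$ be large. The distance from $s$ to the complement of $\Omega_{r_0}$ is then at least $\frac12|s|\cos\eta$. Hence $|S(p)-s|\ge\frac14|s|\cos\eta$ on $\Gamma_{r_0}$.

Every zero of $S-s$ in $\Omega_{r_0}$ lies within $\frac12$ of $s$. By Rouch\'e's theorem on $|p-s|=1$, there is exactly one such zero $\mu$, and it is simple. Moving the contour in \eqref{eq:FM} to $\Gamma_{r_0}$ gives
\[
 F[M_n](s)=\frac{M_n(\mu)}{S'(\mu)}+\frac1{2\pi i}\int_{\Gamma_{r_0}}\frac{M_n(p)}{S(p)-s}\,dp .
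\]
Since $\re\mu\ge-\beta$, $|\mu|\ge R$, and $|S'(\mu)|\le\frac32$, we obtain
\[
 |F[M_n](s)|\ge\frac{2m_0}3-\frac{2\|M_n\|_{L^1(\Gamma_{r_0})}}{\pi|s|\cos\eta}.
\]
The norms are bounded by (b). So there is $s_1$, independent of $n$, such that $F[M_n]$ has no zero with $\re s\ge-\alpha$ and $|s|\ge s_1$. On the remaining compact part of the half-plane, $F[M_n]\to F[M_*]$ uniformly, by (b) and \eqref{eq:FM}. Hypothesis (a) completes the proof.
\end{proof}

\subsection{Construction of gain: proof of Theorem \ref{thm:diff}(i)}

\emph{Step 1: controller of a longer plant.}
Solve \eqref{eq:k} on $0\le\xi\le x\le2$. For $1\le\ell\le2$,
\[
 \phi(\ell,s)-\int_0^\ell k(\ell,\xi)\phi(\xi,s)\,d\xi=e^{\ell s}.
\]
Since $\phi=\TT^{-1}e^{sx}$, there is $K_1$, independent of $\ell$, with $|\phi(\xi,s)|\le K_1|e^{\ell s}|$ for $0\le\xi\le\ell$ and $\re s\ge-\alpha$. The kernel $k$ is bounded. We can therefore choose $a\in(\frac12,1)$ close to $1$, and then a real $g_*\in C^1_c(-a,a)$, so that
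\[
 \int_0^{1+a}\big|g_*(\xi-1)-k(1+a,\xi)\big|\,d\xi\le\frac1{2K_1}.
\]
Fix $\eta$ with $\cos\eta>a$, and set
\[
 M_*(p)=e^p\Big[e^{ap}-\int_{-a}^ag_*(\sigma)e^{\sigma p}\,d\sigma\Big].
\]
This function is admissible, and by \eqref{eq:inv},
\[
 F[M_*](s)=\phi(1+a,s)-\int_{-a}^ag_*(\sigma)\phi(1+\sigma,s)\,d\sigma .
\]
On $\re s\ge-\alpha$, this differs from $e^{(1+a)s}$ by at most $\frac12|e^{(1+a)s}|$. Thus hypothesis (a) of Lemma~\ref{lem:pers} holds.

\emph{Step 2: realization by $n$ modes.}
Let $n\ge2\beta$, and replace the exponentials by Euler's approximations:
\begin{equation}
 N_n(p)=\Big(1+\frac{ap}n\Big)^n-\int_{-a}^ag_*(\sigma)\Big(1+\frac{\sigma p}n\Big)^{n-1}d\sigma. \label{eq:N}
\end{equation}
This is a real polynomial of degree $n$ with leading coefficient $(a/n)^n$. By Lemma~\ref{lem:spec}, there are distinct numbers $\lambda_1,\dots,\lambda_n\ge n^2$ and real functions $\psi_j$ with $\cA^*\psi_j=-\lambda_j\psi_j$ and $\langle\psi_j,B\rangle=1$. Define
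\begin{equation}
 \kappa=\sum_{j=1}^n\rho_j\psi_j,\qquad
 \rho_j=-\Big(\frac na\Big)^n\frac{N_n(-\lambda_j)}{\prod_{i\ne j}(\lambda_i-\lambda_j)}. \label{eq:kappa}
\end{equation}
Then $h(r)=\sum_j\rho_je^{-\lambda_jr}$, and partial fractions give
\[
 m(p)=1-\sum_{j=1}^n\frac{\rho_j}{p+\lambda_j}=\Big(\frac na\Big)^n\frac{N_n(p)}{\prod_j(p+\lambda_j)}.
\]
By \eqref{eq:inv}, the characteristic function of this gain is a positive multiple of $F[M_n]$, where
\[
 M_n(p)=\frac{e^pN_n(p)}{\Pi_n(p)},\qquad\Pi_n(p)=\prod_{j=1}^n\Big(1+\frac p{\lambda_j}\Big).
\]
The poles of $M_n$ are negative real numbers, so $M_n$ is admissible.

\emph{Step 3: convergence on contours.}
Since $\sum_j1/\lambda_j\le1/n$, we have $\Pi_n\to1$, and hence $M_n\to M_*$, pointwise. If $|\arg q|\le\pi-\eta$, then $|1+q|\ge\sin\eta$, so
\[
 \frac1{|1+q|}=\Big|1-\frac q{1+q}\Big|\le e^{|q|/\sin\eta}.
\]
Consequently, on $\Omega_{r_0}$,
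\[
 |M_n(p)|\le\big(1+\|g_*\|_{L^1}\big)\exp\Big(\re p+a|p|+\frac{|p|}{n\sin\eta}\Big).
\]
On the two rays of $\Gamma_r$ we have $\re p=-|p|\cos\eta$, and $\cos\eta>a$. For large $n$ the bound therefore decays exponentially, uniformly in $n$. Dominated convergence gives hypothesis (b).

\emph{Step 4: lower bound at high frequencies.}
We claim that
\begin{equation}
 \Big|1+\frac{\sigma p}n\Big|\le e^{4\beta/n}\Big|1+\frac{ap}n\Big|\qquad\text{for }-a\le\sigma\le a,\quad\re p\ge-\beta. \label{eq:dom}
\end{equation}
For the imaginary parts the inequality is clear. For the real parts, put $t=a|\re p|/n$. The real part on the left has modulus at most $1+t$. The real part on the right is $1+t$ if $\re p\ge0$. Otherwise it is $1-t$, with $t\le\beta/n\le\frac12$, and then $1+t\le e^{4t}(1-t)$. This proves \eqref{eq:dom}.

Integration by parts in \eqref{eq:N} gives
\[
 N_n(p)=\Big(1+\frac{ap}n\Big)^n+\frac1p\int_{-a}^ag_*'(\sigma)\Big(1+\frac{\sigma p}n\Big)^nd\sigma.
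\]
Let $R=1+2e^{4\beta}\|g_*'\|_{L^1}$. For $\re p\ge-\beta$ and $|p|\ge R$, inequality \eqref{eq:dom} yields
\[
 |N_n(p)|\ge\tfrac12\Big|1+\frac{ap}n\Big|^n,\qquad|\Pi_n(p)|\le e^{4\beta}\Big|1+\frac{ap}n\Big|^n.
\]
The second bound uses \eqref{eq:dom} with $\sigma=n/\lambda_j\le1/n\le a$. Hence $|M_n(p)|\ge\frac12e^{-5\beta}$, which is hypothesis (c).

By Lemma~\ref{lem:pers}, for large $n$ the characteristic function of \eqref{eq:kappa} has no zero in $\re s\ge-\alpha$. Nothing in the construction involves $\delta$. Lemma~\ref{lem:F}(a), with $T=1+\delta/\Lambda$, finishes the proof. \hfill$\square$

\subsection{Obstructions: proof of Theorem \ref{thm:diff}(ii) and (iii)}

\emph{Part (ii).}
Let $B$ lie in a real invariant subspace of dimension $n$, and let $\Pi$ be the characteristic polynomial of $\cA$ on it. For every outlet gain, $m=N/\Pi$ with $N$ real and monic of degree $n$. Rescale $c_0$ so that $\langle c_0,B\rangle=1$, and write $G=\omega^2$. Then $S$ is rational, and
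\[
 S(p)=p+\omega^2\big(p^{-1}+O(p^{-2})\big)\qquad(p\to\infty),
\]
where the $O$-term does not depend on $\omega$. The contour in \eqref{eq:inv} can be replaced by a large circle.

Suppose that there are $\omega_j\to\infty$ and gains whose characteristic functions $F_j$ have no positive zero. Normalize the coefficient vectors of the polynomials $q\mapsto N_j(\omega_jq)$ and pass to a subsequence. This gives numbers $\varsigma_j>0$ and a polynomial $N_\infty\not\equiv0$ such that
\[
 \varsigma_jm_j(\omega_jq)\to q^{-n}N_\infty(q)\quad\text{locally uniformly in }q\ne0.
\]
Choose $\vartheta\in(\pi/6,\pi/3)$ with $N_\infty(e^{i\vartheta})\ne0$. Consider the positive numbers
\[
 s=2\omega_j\cos\vartheta+t,\qquad0\le t\le4\pi\tan\vartheta.
\]
Uniformly in $t$ and in $|q|\ge\frac14$,
\[
 \frac{S_j(\omega_jq)-s}{\omega_j}=q+\frac1q-2\cos\vartheta+o(1).
\]
The limit has only the simple zeros $e^{\pm i\vartheta}$. So, for large $j$, the function $S_j-s$ has exactly two zeros $\mu_j(t)$ and $\overline{\mu_j(t)}$ in $|p|\ge\omega_j/4$. Uniformly in $t$, they satisfy $\mu_j/\omega_j\to e^{i\vartheta}$ and $S_j'(\mu_j)\to1-e^{-2i\vartheta}$. Shrinking the contour to $|p|=\omega_j/4$ gives
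\[
 \varsigma_jF_j(s)=2\re\Big[e^{\mu_j(t)}\big(K_0+o(1)\big)\Big]+O(e^{\omega_j/4}),\qquad
 K_0=\frac{e^{-in\vartheta}N_\infty(e^{i\vartheta})}{1-e^{-2i\vartheta}}\ne0.
\]
The last error is $o(|e^{\mu_j}|)$, because $\re\mu_j\ge\omega_j/2$ for large $j$. Also,
\[
 \im\mu_j'(t)=\im\frac1{S_j'(\mu_j)}\to-\tfrac12\cot\vartheta.
\]
The argument of $e^{\mu_j(t)}$ therefore turns through $2\pi+o(1)$, and the real function $F_j$ takes both signs on the interval. This is a contradiction. So for all large $G$, every $F$ has a positive zero, and Lemma~\ref{lem:F}(b) gives a positive eigenvalue for every $\delta$.

\emph{Part (iii).}
Put $m_\circ=S'e^{\hat f}$. Then $1-m_\circ=O(1/|p|)$ on $\Omega_{r_0}$. Hence $1-m_\circ=\hat h_\circ$ for a function $h_\circ$ that is analytic on $(0,\infty)$ and bounded on $(0,1)$. As in \eqref{eq:inv}, the gain $\bar g=h_\circ(1-\cdot)$ has the characteristic function
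\[
 F[e^pm_\circ](s)=\frac1{2\pi i}\int_{\Gamma_r}\frac{e^{S(p)}S'(p)}{S(p)-s}\,dp=e^s.
\]
The last equality follows by substituting $S(p)$ for $p$, which moves the contour by at most $\frac12$ and does not cross $s$. By Lemma~\ref{lem:F}(c), $h_\circ(1-\cdot)=k(1,\cdot)$.

Suppose that an outlet gain brings all solutions to zero in finite time. Then there are no eigenvalues, so $h=h_\circ$ on $(0,1)$ by Lemma~\ref{lem:F}(b) and (c). By analyticity, $h=h_\circ$ on $(0,\infty)$, that is, $e^{\hat f}=m/S'$. The right side is meromorphic in the plane, while a pole of $\hat f$ would be an essential singularity of the left side. So $\hat f$ has no poles.

Let $Q_\lambda$ be the spectral projection of an eigenvalue $\lambda$. The transform of $Ce^{r\cA}Q_\lambda B$ is the principal part of $\hat f$ at $\lambda$, so it vanishes. Since $B=\sum_\lambda Q_\lambda B$ by Lemma~\ref{lem:spec}, we get $f\equiv0$. \hfill$\square$

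\subsection{Pure transport: proof of Theorem \ref{thm:trans}}

\emph{Part (i).}
Let $Z_0(x,\xi)=Z(x;\xi,0)$. These characteristics lie on or below the corner characteristic, so $Z_0$ is defined for all $0\le\xi\le x\le1$. It is $C^1$, and $\partial_\xi Z_0<0$. Integration along characteristics shows that $(\Phi(x,\xi)B(\xi))(z)$ vanishes for $z<Z_0(x,\xi)$ and otherwise equals
\[
 E(x,\xi,z)=\frac{b(\xi,Z(\xi;x,z))}{\Lambda(\xi)}\exp\int_\xi^x\frac{d(r,Z(r;x,z))}{\Lambda(r)}\,dr.
\]
Both $E$ and $E_\xi$ are continuous. Hence $f(x,\xi)=\int_{Z_0(x,\xi)}^Dc(x,z)E(x,\xi,z)\,dz$ has a continuous derivative in $\xi$. So do $\bar f$ and the right side $J$ of \eqref{eq:k}. From
\[
 k(1,\xi)=\int_{1-\xi}^1J(r,r-1+\xi)\,dr
\]
we see that $g_\circ(\xi):=X'(\xi)k(1,X(\xi))$ is $C^1$, with $g_\circ(0)=0$. By Lemma~\ref{lem:F}(c), it suffices to find $\kappa$ with $g=g_\circ$.

Take $\kappa(z)=0$ for $z>Z_0(1,0)$, and put $\tilde\kappa(r)=\kappa(Z_0(1,r))\,|\partial_rZ_0(1,r)|$. By \eqref{eq:g}, the equation $g=g_\circ$ becomes
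\[
 \int_0^\xi E\big(1,\xi,Z_0(1,r)\big)\tilde\kappa(r)\,dr=g_\circ(\xi).
\]
Both sides vanish at $\xi=0$, so this is equivalent to
\[
 E\big(1,\xi,Z_0(1,\xi)\big)\tilde\kappa(\xi)+\int_0^\xi E_\xi\big(1,\xi,Z_0(1,r)\big)\tilde\kappa(r)\,dr=g_\circ'(\xi).
\]
The leading coefficient is $b(\xi,0)$ times a positive continuous function. This is therefore a Volterra equation of the second kind, and it has a continuous solution. The resulting $\kappa$ is bounded. For constant $\Lambda$, the equation does not contain $\delta$.

\emph{Part (ii).}
Choose $x_1\in(0,1)$ so small that two conditions hold. First, the characteristic from $(x_1,0)$ meets $z=D$ before $x=1$, so that $\Phi(1,\xi)=0$ for $\xi\le x_1$. Second,
\[
 \langle b(0,\cdot),\Phi(x,\xi)B(\xi)\rangle>0\qquad\text{for }0\le\xi\le x\le x_1.
\]
Both are possible by continuity. Take $\chi\in C^1[0,1]$ equal to $e^{X(x)}$ near $0$, positive on $[0,x_1)$, and zero on $[x_1,1]$. Then $X'\chi-\chi'$ is continuous and supported in a compact subset of $(0,x_1]$. On that support define
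\[
 c(x,z)=\frac{X'(x)\chi(x)-\chi'(x)}{\langle b(0,\cdot),(\PP\chi)(x)\rangle}\,b(0,z),
\]
and set $c=0$ elsewhere. The denominator is positive on $(0,x_1]$, so $c$ is continuous. By construction $X'\chi=\chi'+C\PP\chi$. Hence \eqref{eq:mode} with $s=1$ solves \eqref{eq:u}, \eqref{eq:v}, and \eqref{eq:bc}. Its input and outlet vanish, because $\chi(1)=0$ and $(\PP\chi)(1)=0$. \hfill$\square$

\subsection{Proofs of corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:weak}]
Fix $\xi$ and let $V^\varepsilon(x)=\Phi_\varepsilon(x,\xi)B(\xi)$. The energy identity in the proof of \cite[Lemma~6]{Krstic} bounds $V^\varepsilon$ in $L^\infty(\xi,1;H)$ and $\sqrt\varepsilon\,V^\varepsilon_z$ in $L^2(\xi,1;H)$, uniformly in $\varepsilon$. For $\psi\in C^1[0,D]$ with $\psi(D)=0$, the flux condition gives
\[
 \Lambda\frac d{dx}\langle V^\varepsilon,\psi\rangle=\langle V^\varepsilon,(\nu\psi)_z+d\,\psi\rangle-\varepsilon\langle V^\varepsilon_z,\psi'\rangle.
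\]
By the Arzel\`a--Ascoli theorem, every sequence $\varepsilon\to0$ has a subsequence along which $V^\varepsilon(x)$ converges weakly for every $x$. The limit is a weak solution of the transport problem with zero inflow, which is unique and equals $V^0$.

Thus $f_\varepsilon\to f_0$ and $g_\varepsilon\to g_0$ pointwise and boundedly. Dominated convergence in the successive approximations for \eqref{eq:k} gives the same for $k_\varepsilon$. Since $\bar g_0=k_0(1,\cdot)$ and $\TT_\varepsilon^{-1}$ is uniformly bounded, $\|\gamma_\varepsilon\|\to0$. Apply Lemma~\ref{lem:F}(a) with $\alpha T$ in place of $\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ens}]
Now $\cA$ is bounded. Section~\ref{sec:red}, Lemmas~\ref{lem:F} and~\ref{lem:wp}, and the proof of part (ii) apply unchanged, with $\Phi(x,\xi)=e^{(x-\xi)\cA}$.

Suppose that a nonzero $y\in L^2(0,1)$ is orthogonal to all functions \eqref{eq:g}. Then $Y(\cA)B=0$, where $Y(p)=\int_0^1e^{p(1-\xi)}y(\xi)\,d\xi$ is entire and not identically zero. Write $Y=PY_1$, with $P$ a polynomial and $Y_1$ free of zeros on a disc containing the spectrum of $\cA$. Then $Y_1(\cA)$ is invertible, so $P(\cA)B=0$, and $b$ excites finitely many modes.

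Under the hypothesis of (i), the functions \eqref{eq:g} are therefore dense in $L^2(0,1)$. Choose $\kappa$ with $\|\gamma\|<e^{-\alpha}$ and apply Lemma~\ref{lem:F}(a).
\end{proof}

\section{Example: One Reduced Plant, Two Outlets}
Consider first the (1D, 1D) pair
\[
 u_t=u_x+Gv,\qquad\delta v_t+v_x=u,\qquad v(0,t)=0,\qquad u(1,t)=\kappa v(1,t),
\]
with $G>0$. Its reduced kernel is $f\equiv G$, and
\[
 F(s)=e^{s/2}\Big[\cos\omega+\Big(\frac s2-\kappa\Big)\frac{\sin\omega}\omega\Big],\qquad\omega^2=G-\frac{s^2}4.
\]
If $G\ge\pi^2$, then $F$ is negative at $s=2\sqrt{G-\pi^2}$ and positive for large $s$. So no gain stabilizes this pair, whatever the value of $\delta$.

Now take the (1D, 2D) pair with $\Lambda=\nu=b=1$, $d=\theta=0$, $\varepsilon=0$, and $D>1$. Let $c=c(z)$ be supported in $[1,D]$, with integral $G$. Then $f(r)=\int_r^Dc\,dz=G$ on $[0,1]$, so the reduced plant is the same. Its backstepping gain \cite{KS2008} is
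\[
 k(1,1-r)=-(1-r)\sqrt{G/r}\;I_1\big(2\sqrt{Gr}\big),
\]
where $I_1$ is the modified Bessel function. Since $g(1-r)=\int_r^D\kappa\,dz$, the outlet gain of Theorem~\ref{thm:trans} is
\[
 \kappa(z)=\frac d{dz}\Big[(1-z)\sqrt{G/z}\;I_1\big(2\sqrt{Gz}\big)\Big]\quad(z<1),\qquad\kappa(z)=0\quad(z>1).
\]
For every $G>0$ and every $\delta>0$, this boundary condition brings the state to zero by time $1+2\delta$.

If diffusion of any strength is added, $b\equiv1$ violates the flux condition at $z=0$. Theorem~\ref{thm:diff}(i) then gives any decay rate for every $c(z)$ and every width $D>0$.

\section{Concluding Remarks}
In \cite{Krstic}, the two-dimensional field is a boundary layer that the design must tolerate. Here it is the sensor. As it crosses the domain it stores the one-dimensional profile, which is the task usually given to an observer. Transport in a wide channel stores the profile without loss, and this permits finite-time stabilization. Diffusion loses information, but infinitely many excited modes retain enough for any exponential rate. Finitely many modes do not suffice for all couplings.

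Three questions remain open. The first concerns diffusive plants with $x$-dependent coefficients, which the distributed feedback of \cite{Krstic} handles for small $\delta$ and which are covered here only by Corollary~\ref{cor:weak}. The second is whether the coupling in Theorem~\ref{thm:trans}(ii) can be chosen independent of $x$ when the other coefficients are. The third is how many modes, and how large a gain, Theorem~\ref{thm:diff}(i) requires at a given coupling strength.

\appendix
\section*{Appendix}

\begin{lemma}[Spectrum of transverse operator]\label{lem:spec}
Under the hypotheses of Theorem~\ref{thm:diff}, $\cA$ has compact resolvent. For every $\eta\in(0,\pi/2)$, we have $\|(p-\cA)^{-1}\|\le K/|p|$ when $|\arg p|\le\pi-\eta$ and $|p|$ is large. The spectral projections of $\cA$ sum strongly to the identity. If $b$ excites infinitely many modes, there are arbitrarily large real numbers $\lambda$ with real functions $\psi$ such that $\cA^*\psi=-\lambda\psi$ and $\langle\psi,B\rangle=1$.
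\end{lemma}

\begin{proof}
Give $H$ the equivalent norm with weight $\exp(-\int_0^z\nu/\varepsilon)$. The differential part of $\cA$ is then a self-adjoint regular Sturm--Liouville operator with separated Robin conditions. Its eigenvalues are simple and equal $-\varepsilon\pi^2j^2/(\Lambda D^2)+O(1)$. The rest of $\cA$ is bounded, so a Neumann series gives the resolvent estimate.

We use \cite[Chapter~V, Theorem~4.15a]{Kato}. It concerns a bounded perturbation of a semibounded self-adjoint operator with compact resolvent and simple eigenvalues whose gaps tend to infinity. The perturbed operator has compact resolvent. All but finitely many of its eigenvalues are simple and lie within a bounded distance of the corresponding unperturbed ones. Its spectral projections, with finitely many grouped together, are simultaneously similar to the unperturbed projections. In particular, they sum strongly to the identity.

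The spectrum of $\cA$ is invariant under conjugation, so the growing gaps force all large eigenvalues to be real. If $b$ excites infinitely many modes, infinitely many of the projections of $B$ are nonzero. For a simple real eigenvalue, this means that a real adjoint eigenfunction $\psi$ has $\langle\psi,B\rangle\ne0$. Normalize $\psi$.
\end{proof}

\begin{lemma}[Closed-loop well-posedness]\label{lem:wp}
For every $\delta>0$, $\kappa\in H$, and square-integrable initial data, the closed loop has a unique mild solution with $u\in C([0,1];L^2_{\rm loc}[0,\infty))$. The state is continuous in time with values in $L^2$. On bounded time intervals it is bounded by $K(\|u_0\|+\|v_0\|)$, and \eqref{eq:transfer} holds.
\end{lemma}

\begin{proof}
Let $|\cdot|_\varrho$ denote the supremum over $x\in[0,1]$ of the norm in $L^2((0,\infty),e^{-2\varrho t}dt)$. Since $\tau'$ is bounded below, \eqref{eq:mv}, \eqref{eq:mu}, and \eqref{eq:fb} give
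\[
 |v|_\varrho\le K\|v_0\|+K\varrho^{-1}|u|_\varrho,\qquad|u|_\varrho\le\|u_0\|+K|v|_\varrho,
\]
with $K$ independent of $\varrho>0$. Both formulas preserve continuity in $x$. For large $\varrho$, their composition is a contraction, also when time is restricted to a bounded interval. This proves existence and uniqueness.

Next fix $t$. The time arguments in \eqref{eq:mv} and \eqref{eq:mu} are monotone in $x$, with derivatives bounded away from zero. By Minkowski's inequality and a change of variable, $\|u(t)\|+\|v(t)\|$ is bounded by the initial data and the time norms just estimated. Continuity in $t$ follows from continuity of translations in $L^2$ and strong continuity of $\Phi$. The same argument, applied to \eqref{eq:mu} on the curve $t=\tau(x)$, gives the first estimate in \eqref{eq:transfer}.

Finally, let $t\ge T$ and $t'\in[t-1,t]$. By \eqref{eq:exact}, for every $\xi\in[0,1]$,
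\[
 \|v(\xi,t')\|_H\le K\big\|\bar u\big((t'-\tau(\xi))/T\big)\big\|\le K\sup_{r\ge t/T-1}\|\bar u(r)\|.
\]
This bounds $v(t)$ and $U(t')$, and \eqref{eq:mu} then bounds $u(t)$.
\end{proof}

\end{document}
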